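# Two-Bit Discrepancy Screening in Federated Edge Learning and Its Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task federated learning selects collaborators through the discrepancy, which is the largest difference between the losses of two devices over all models. This paper asks when devices can be compared at a cost independent of the model size. Losses lie in $[0,1]$ and a model is described by $M$ bits. Each data distribution has relative entropy at most $b\ge 1$ from a public reference, which is automatic for $b$-bit examples. Shared randomness and unlimited local computation are allowed.

It is shown that **two bits per device** separate discrepancy at most $\delta$ from discrepancy at least $\epsilon$, provided that $\delta\lesssim\epsilon^3/b$ and each device has $n\gtrsim Mb/\epsilon^4$ samples. For large models and small $\epsilon$, both conditions are optimal up to constants in the worst case over model classes, even among interactive protocols. Once $\delta$ exceeds a constant multiple of $\epsilon^3/b$, the worst-case cost grows linearly in $M$, however many samples are available.

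For $N$ devices, a single upload of $O(\log N)$ bits per device and per accuracy level screens all pairs. This holds over a Rayleigh fading channel at every SNR, using repetition.

## I. Introduction

In personalised federated learning, a device should use the data of similar devices and ignore the rest. The MtFEEL algorithm of Mahara, Shruti, Bharath and Murthy [1] measures similarity by the discrepancy $d_{kj}$ between devices $k$ and $j$, a notion from domain adaptation [2], [3]. Both its generalisation bound and its collaboration weights depend on these numbers.

The Distributed Discrepancy Estimation (DDE) algorithm of [1] runs gradient ascent for every pair of devices. The base station (BS) therefore receives on the order of $N^2$ sequences of full gradients, and the ascent may still stop at a local maximum. Reducing this cost is left open in [1]. The question studied here is how much can be learned about the discrepancies when the uplink cost may not grow with the model at all.

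### A. Related Work and Motivation

The communication needed to learn a classifier from split data is studied in [4], [5]. The cost of estimating the mean of a fixed function of two privately held distributions is studied in [6]. Sample complexity, without communication constraints, of testing against a class of distinguishers is studied in [7].

The closest work is that of Andoni, Malkin and Nosatzki [8] on two-party closeness testing in total variation. On an alphabet of size $K$, their protocol uses about $1+K^2/(n^2\epsilon^4)$ bits, up to logarithms. For $b$-bit examples this is small only when $n$ is exponential in $b$. Moreover, two distributions can have tiny discrepancy and total variation one.

Norms with constant-size, constant-factor sketches are characterised in [9], and they are rather special. The discrepancy of a general model class has no such structure. The present work uses instead the fact that the inputs have bounded relative entropy.

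Several ingredients are borrowed.

- Replacing a distribution by a simple one that fools a class of tests underlies regularised maximum entropy [10], the regularity lemma of [11], and private multiplicative weights [12].
- In [13], a pair of distributions is replaced by proxies whose Hellinger distance reflects distinguishability. Those proxies are built from both distributions. Here each device builds its proxy alone.
- Replicable learning [14] asks independent runs to return identical outputs. Here the outputs need only be close in Hellinger distance.
- The treatment of sampling error adapts the analysis of Gibbs posteriors in [15], and the final hashing step is that of [16].
- One converse uses the information-complexity and Poincaré method of [17], [18]. The other uses the classical spectral bound for rectangles [19].

### B. Contributions of the paper

The results are governed by one number,

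$$
\kappa:=\frac{b}{\epsilon^2}\left[\frac{M}{n\epsilon^2}+\min\left\{\frac{\delta}{\epsilon},\frac{M\delta^2}{\epsilon^2}\right\}\right].\tag{1}
$$

1. For every class of $M$-bit models, two bits per device suffice when $\kappa$ is below an absolute constant. More generally, $O(1+M\kappa)$ bits suffice when $n\gtrsim M/\epsilon^2$ and $\delta\le\epsilon/4$ (Theorem 1).
2. For small $\epsilon$, $M\gtrsim\log(b/\epsilon^2)$ and $n\ge M/\epsilon^2$, some class of linear classifiers requires $\Omega(\kappa)$ bits (Theorem 2). This determines the constant-communication region, up to constants, in all five parameters.
3. For small $\epsilon$ and $\delta\gtrsim\epsilon^3/b$, some class of linear classifiers requires about $M\epsilon^2/b$ bits, even with unlimited samples (Theorem 3).
4. A single upload over a fading channel gives valid upper bounds on all pairwise discrepancies. Each bound is $O((b\,d_{kj})^{1/3})$ plus sampling and resolution terms (Theorem 4).

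These are results about communication, and the local computation is not claimed to be efficient. The two-bit regime needs $b/\epsilon^2$ times more samples than learning locally to accuracy $\epsilon$. It is therefore suited to finding cohorts and certifying that a model can be reused. Theorem 2 shows that this overhead cannot be avoided in general.

Section II gives the model, Sec. III the main results, Sec. IV the algorithm, and Sec. V the wireless analysis. Proofs appear in the appendices.

## II. System Model

There are $N$ devices and a BS. Device $k$ holds $n$ i.i.d. examples from an unknown distribution $\mathcal D_k$ on a standard Borel space. Samples at different devices are independent. The empirical distribution of device $k$ is denoted by $\hat{\mathcal D}_k$.

The convention $n=\infty$ means that device $k$ knows $\mathcal D_k$, and then $\hat{\mathcal D}_k=\mathcal D_k$. This includes the comparison of two given data sets, which is the task of DDE.

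**Assumption 1 (Models).** The model set $W$ has at most $2^M$ elements, where $M\ge1$. Each $w\in W$ has a loss function $l_w$ with values in $[0,1]$.

**Assumption 2 (Reference).** A distribution $\rho$ and a number $b\ge1$ are public, and $\mathrm{KL}(\mathcal D_k\|\rho)\le b$ for all $k$.

Any network whose weights occupy $M$ bits has such a model set. If examples occupy $b$ bits, Assumption 2 holds with $\rho$ uniform. If all devices share a known feature distribution and there are $Y$ labels, it holds with $b=\max\{1,\ln Y\}$.

Relative entropies are in nats. For a signed measure $\nu$, write $\nu f:=\int f\,d\nu$. The letters $c$ and $C$ denote positive absolute constants.

### A. Channel Model

In Secs. III and IV the uplink is error free. Protocols may be fully interactive and may use public and private randomness. The downlink is free, so every device may see all earlier messages. The cost of a protocol is its worst-case total number of uplink bits.

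In Sec. V, devices use separate slots of a Rayleigh flat fading channel $y=hx+z$. Here $h\sim\mathcal{CN}(0,1)$ and $z\sim\mathcal{CN}(0,\sigma^2)$ are independent across slots, and the BS knows $h$. The transmit power is $P$, and $\mathrm{SNR}:=P/\sigma^2$.

## III. Main Results

**Definition 1 (Discrepancy).** Let $\|\nu\|:=\max_{w\in W}|\nu l_w|$. The discrepancy between devices $k$ and $j$ is $d_{kj}:=\|\mathcal D_k-\mathcal D_j\|$.

**Definition 2 (Screening).** Let $0\le\delta<\epsilon\le1$. A protocol for two devices performs $(\delta,\epsilon)$-screening if the following holds for all distributions satisfying Assumption 2. With probability at least $2/3$, the BS answers *near* when $d_{12}\le\delta$ and *far* when $d_{12}\ge\epsilon$.

**Theorem 1 (Achievability).** *Suppose that Assumptions 1 and 2 hold, and let $c_0:=5\cdot10^{-7}$.*

*(a) If $\kappa\le c_0$, then $(\delta,\epsilon)$-screening is possible with one simultaneous message of two bits from each device.*

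*(b) If $n\ge800M/\epsilon^2$ and $\delta\le\epsilon/4$, then it is possible with $C(1+M\kappa)$ bits.*

*Proof:* See Appendix C. ∎

In particular, two bits per device suffice whenever

$$
\delta\le\frac{c_0\epsilon^3}{2b}\qquad\text{and}\qquad n\ge\frac{2Mb}{c_0\epsilon^4}.\tag{2}
$$

The first condition does not involve $M$. Hence, for given data sets on a finite example space, the conclusion extends to arbitrary model classes with losses in $[0,1]$, including networks with real weights. It is enough to pass to a finite $\epsilon/4$-net of the loss functions in the supremum norm and to use $\epsilon/2$ in place of $\epsilon$.

The next theorem shows that every term of (1) is needed.

**Theorem 2 (Converse).** *Let $b\ge1$, $0\le\delta<\epsilon\le1/15$, $M\ge\max\{100,\,2\log_2(b/\epsilon^2)\}$ and $n\ge M/\epsilon^2$. There are a reference $\rho$ and a class of at most $2^M$ linear classifiers, with the zero-one loss, for which every $(\delta,\epsilon)$-screening protocol costs at least $c\kappa$ bits.*

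*Proof:* See Appendix D. ∎

Thus, in this range, a $B$-bit protocol needs $n\ge cMb/(B\epsilon^4)$ samples even when $\delta=0$. Crossing the threshold on $\delta$ has a much stronger effect.

**Theorem 3 (Jump at the threshold).** *There is an absolute constant $C_1$ with the following property. Let $b\ge1$, $\epsilon\le1/15$ and $C_1\epsilon^3/b\le\delta<\epsilon$. There are a reference $\rho$ and a class of at most $2^M$ linear classifiers, with the zero-one loss, for which $(\delta,\epsilon)$-screening costs at least*

$$
\frac{M\epsilon^2}{b}-\log_2\frac{2Mb}{\epsilon^2}
$$

*bits for every $n$, including $n=\infty$. The same lower bound holds on a finite space of examples with $C(b+\ln(M/\epsilon))$ bits each, when all distributions on that space are allowed.*

*Proof:* See Appendix E. ∎

Fix $b$ and a small $\epsilon$, let $M$ grow, and keep $n$ as in (2). Increasing $\delta$ by an absolute constant factor then changes the worst-case cost from at most four bits to $\Theta(M)$ bits.

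## IV. The Fingerprint Algorithm

DDE searches for a model that separates the data of two devices. In the algorithm below, each device instead searches for models that separate its own data from a synthetic distribution, and adjusts that distribution until none does so appreciably. Both sides of this game are regularised by entropy.

### A. Local Synthetic Distribution

Let $\mathcal F$ be the list of functions $\pm l_w$ for $w\in W$. Then $\|\nu\|=\max_{f\in\mathcal F}\nu f$ and $\ln|\mathcal F|\le2M$. For a distribution $\mu$ on $\mathcal F$, let $f_\mu:=\sum_f\mu(f)f$, and let $H(\mu)$ be its entropy. Set

$$
\Lambda:=16b/\epsilon,\qquad\beta:=32M/\epsilon.
$$

Device $k$ finds the distribution $\mu_k$ that maximises

$$
-\frac1\Lambda\ln\int e^{-\Lambda f_\mu}\,d\rho-\hat{\mathcal D}_kf_\mu+\frac1\beta H(\mu).\tag{3}
$$

This function is continuous and strictly concave on the simplex. Entropy has infinite slope at the boundary, so the unique maximiser is interior. The synthetic distribution $P_k$ is defined by the first relation below, and the second is the stationarity condition of (3):

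$$
\frac{dP_k}{d\rho}\propto e^{-\Lambda f_{\mu_k}},\qquad
\mu_k(f)\propto e^{\beta(P_k-\hat{\mathcal D}_k)f}.\tag{4}
$$

The synthetic distribution preserves the loss of every model.

**Proposition 1.** *If $n\ge800M/\epsilon^2$, then $\|P_k-\mathcal D_k\|\le\epsilon/4$ with probability at least $0.99$.*

*Proof:* See Appendix A. ∎

The key property is that closeness of the data in discrepancy becomes closeness of the synthetic distributions in relative entropy. Write $J(P,Q):=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)$.

**Proposition 2.** *If $d_{12}\le\delta$, then $\mathbb E\,J(P_1,P_2)\le256\,\epsilon^2\kappa$.*

*Proof:* See Appendix B. ∎

### B. Proposed Fingerprint

The function $\phi_k:=\sqrt{dP_k/d\rho}$ is a unit vector in $L^2(\rho)$. Fix an orthonormal basis $(e_i)$ of this space. A *Gaussian functional* is a map $G(\phi)=\sum_i g_i\langle\phi,e_i\rangle$, where the $g_i$ are independent standard normal variables.

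> **Algorithm 1: One fingerprint bit of device $k$ at accuracy $\epsilon$**
>
> 1. Maximise (3), and form $P_k$ and $\phi_k$.
> 2. Read $t=\lceil10/\epsilon\rceil$ independent Gaussian functionals $G_1,\dots,G_t$ from the public randomness.
> 3. Send $\prod_{i=1}^t\operatorname{sign}G_i(\phi_k)$.

The bit does not depend on the device with which it will be compared. One upload therefore serves all $N-1$ comparisons.

## V. Analysis in a Wireless Channel

**Theorem 4 (All pairs).** *Suppose that Assumptions 1 and 2 hold. Let $I\ge1$ be an integer, let $\zeta\in(0,1)$, and suppose that $n\ge R:=\lceil20\ln(IN^2/\zeta)\rceil$. There is a non-interactive protocol in which each device sends $IR$ bits, using*

$$
IR\left\lceil\frac{4}{\ln(1+\mathrm{SNR})}\right\rceil
$$

*slots. With probability at least $1-\zeta$, the BS obtains numbers $\bar d_{kj}$ that satisfy, for all pairs simultaneously,*

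$$
d_{kj}\le\bar d_{kj}\le C(b\,d_{kj})^{1/3}+C\left(\frac{bMR}{n}\right)^{1/4}+2^{-I}.\tag{5}
$$

*Proof:* See Appendix F. ∎

The number of slots does not depend on the model, and the SNR does not affect the accuracy. Since the estimates are upper bounds, they may replace the discrepancies in any bound that increases with them, such as the PAC bound of [1].

The cube-root term in (5) is optimal up to a constant among protocols whose cost is $o(M)$. To see this, fix a small $\epsilon$. Suppose that a protocol guarantees

$$
d_{12}\le\bar d_{12}\le c(b\,d_{12})^{1/3}+\epsilon/2
$$

with probability $2/3$, where $cC_1^{1/3}<1/2$. It then performs $(C_1\epsilon^3/b,\epsilon)$-screening, so Theorem 3 applies.

## VI. Conclusions

For bounded losses and data within relative entropy $b$ of a public reference, constant-size fingerprints can compare devices under any class of $M$-bit models. For large models, the largest tolerance is of order $\epsilon^3/b$ and the smallest sample size is of order $Mb/\epsilon^4$, in the worst case over classes. Above that tolerance, the worst-case communication is linear in the model size.

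The exact cost for large $\kappa$ is not determined here. It lies between the lower bounds of Theorems 2 and 3 and the upper bound of Theorem 1(b). Particular architectures may also admit better thresholds or efficient fingerprints.

## References

[1] S. S. Mahara, Shruti M., B. N. Bharath and A. Murthy, "Multi-task federated edge learning (MtFEEL) in wireless networks," arXiv:2108.02517, 2021.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira and J. W. Vaughan, "A theory of learning from different domains," *Machine Learning*, 2010.

[3] Y. Mansour, M. Mohri and A. Rostamizadeh, "Domain adaptation: Learning bounds and algorithms," *COLT*, 2009.

[4] D. Kane, R. Livni, S. Moran and A. Yehudayoff, "On communication complexity of classification problems," arXiv:1711.05893.

[5] M. Braverman, G. Kol, S. Moran and R. R. Saxena, "Convex set disjointness, distributed learning of halfspaces, and LP feasibility," arXiv:1909.03547.

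[6] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal and A. Wigderson, "The communication complexity of distributed estimation," arXiv:2511.21015.

[7] M. Bun, R. Desai and R. Ferreira Pinto Jr., "Testing distributions against bounded distinguishers," arXiv:2607.15645.

[8] A. Andoni, T. Malkin and N. S. Nosatzki, "Two party distribution testing: Communication and security," *ICALP*, 2019.

[9] A. Andoni, R. Krauthgamer and I. Razenshteyn, "Sketching and embedding are equivalent for norms," *STOC*, 2015.

[10] M. Dudík, S. J. Phillips and R. E. Schapire, "Maximum entropy density estimation with generalized regularization and an application to species distribution modeling," *JMLR*, 2007.

[11] L. Trevisan, M. Tulsiani and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," *CCC*, 2009.

[12] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," *FOCS*, 2010.

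[13] C. Marcussen, A. Putterman and S. Vadhan, "Characterizing the distinguishability of product distributions through multicalibration," *CCC*, 2025.

[14] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell, "Reproducibility in learning," *STOC*, 2022.

[15] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," *NeurIPS*, 2017.

[16] M. Charikar, "Similarity estimation techniques from rounding algorithms," *STOC*, 2002.

[17] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *JCSS*, 2004.

[18] A. Andoni, T. S. Jayram and M. Pătraşcu, "Lower bounds for edit distance and product metrics via Poincaré-type inequalities," *SODA*, 2010.

[19] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

[20] M. Braverman and A. Rao, "Information equals amortized communication," *IEEE Trans. Inf. Theory*, 2014.

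## Appendix A. Proof of Proposition 1

By the Gibbs variational principle and (4), the distribution $\mu_k$ maximises $(P_k-\hat{\mathcal D}_k)f_\mu+H(\mu)/\beta$ over $\mu$. Comparing with a point mass gives

$$
\|P_k-\hat{\mathcal D}_k\|\le(P_k-\hat{\mathcal D}_k)f_{\mu_k}+2M/\beta.
$$

By the same principle, $P_k$ minimises $\mathrm{KL}(P\|\rho)+\Lambda Pf_{\mu_k}$ over $P$. Comparing with $P=\mathcal D_k$ gives $(P_k-\mathcal D_k)f_{\mu_k}\le b/\Lambda$. Together these yield

$$
\|P_k-\mathcal D_k\|\le\frac b\Lambda+\frac{2M}\beta+2\|\hat{\mathcal D}_k-\mathcal D_k\|=\frac\epsilon8+2\|\hat{\mathcal D}_k-\mathcal D_k\|.
$$

By Hoeffding's inequality, $\|\hat{\mathcal D}_k-\mathcal D_k\|\le\epsilon/16$ except with probability at most $2^{M+1}e^{-n\epsilon^2/128}\le0.01$. ∎

## Appendix B. Proof of Proposition 2

Let $g:=f_{\mu_1}-f_{\mu_2}$. Normalising constants cancel in $J$, so (4) gives

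$$
J(P_1,P_2)=-\Lambda(P_1-P_2)g,\qquad
J(\mu_1,\mu_2)=\beta\big[(P_1-P_2)g+(\hat{\mathcal D}_2-\hat{\mathcal D}_1)g\big].
$$

Therefore

$$
\frac{J(P_1,P_2)}\Lambda+\frac{J(\mu_1,\mu_2)}\beta=(\hat{\mathcal D}_2-\hat{\mathcal D}_1)g.\tag{6}
$$

Write $\nu_k:=\hat{\mathcal D}_k-\mathcal D_k$. The right side of (6) equals

$$
(\mathcal D_2-\mathcal D_1)g+\big(\nu_2f_{\mu_1}+\nu_1f_{\mu_2}\big)-\big(\nu_1f_{\mu_1}+\nu_2f_{\mu_2}\big).
$$

The middle term has mean zero because the two samples are independent.

For the last term, the Donsker–Varadhan inequality gives

$$
-2\beta\,\nu_1f_{\mu_1}\le\mathrm{KL}(\mu_1\|\mu_2)+\ln\sum_f\mu_2(f)e^{-2\beta\nu_1f}.
$$

The distribution $\mu_2$ is independent of $\nu_1$, and each $f$ takes values in an interval of length one. By Jensen's inequality and Hoeffding's lemma, the logarithm has mean at most $\beta^2/(2n)$. Adding the symmetric inequality gives

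$$
\mathbb E\big[-\nu_1f_{\mu_1}-\nu_2f_{\mu_2}\big]\le\frac{\mathbb EJ(\mu_1,\mu_2)}{2\beta}+\frac\beta{2n}.
$$

For the first term, let $x:=\sum_f|\mu_1(f)-\mu_2(f)|\in[0,2]$. Then $(\mathcal D_2-\mathcal D_1)g\le\delta x$. Also $J(\mu_1,\mu_2)\ge x^2$ by Pinsker's inequality. Substituting these bounds into (6),

$$
\frac{\mathbb EJ(P_1,P_2)}\Lambda\le\frac\beta{2n}+\mathbb E\left[\delta x-\frac{x^2}{2\beta}\right]\le\frac\beta{2n}+\min\left\{2\delta,\frac{\beta\delta^2}2\right\}.
$$

Inserting the values of $\Lambda$ and $\beta$ proves the claim. ∎

## Appendix C. Proof of Theorem 1

The following standard inequalities are used here and in Appendix D:

$$
\mathrm{TV}(P,Q)^2\le\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q).\tag{7}
$$

**Part (a).** The condition $\kappa\le c_0$ implies $n\ge800M/\epsilon^2$. Let $\vartheta\in[0,\pi/2]$ be the angle between $\phi_1$ and $\phi_2$, so that

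$$
2\vartheta/\pi\le\|\phi_1-\phi_2\|_2\le\vartheta.
$$

A Gaussian functional gives the two vectors different signs with probability $\vartheta/\pi$. Given the data, the two fingerprint bits therefore agree with probability

$$
\tfrac12+\tfrac12(1-2\vartheta/\pi)^t.
$$

Suppose that $d_{12}\le\delta$. By (7) and Proposition 2, $\mathbb E\|\phi_1-\phi_2\|_2^2\le128\epsilon^2\kappa$. Since $t\le11/\epsilon$, the bits disagree with probability at most

$$
\frac t2\,\mathbb E\frac{2\vartheta}\pi\le5.5\sqrt{128\kappa}\le0.05.
$$

Suppose that $d_{12}\ge\epsilon$. By Proposition 1, with probability at least $0.98$,

$$
\epsilon/2\le\|P_1-P_2\|\le\mathrm{TV}(P_1,P_2)\le\vartheta.
$$

On this event, the conditional probability of agreement is at most $(1+e^{-10/\pi})/2\le0.521$. In summary,

$$
\Pr[\text{agree}]\ge0.95\ \text{ if }d_{12}\le\delta,\qquad
\Pr[\text{agree}]\le0.55\ \text{ if }d_{12}\ge\epsilon.\tag{8}
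$$

The second statement uses only $n\ge800M/\epsilon^2$.

Now let each device send two bits, computed from the same $P_k$ with independent functionals. The BS answers *near* if both bits agree. The error probability is at most $0.1$ in the first case and at most $0.02+0.521^2<1/3$ in the second.

**Part (b).** The sampling theorem of Braverman and Rao [20] is used in the following form. Suppose that two parties know distributions $P$ and $Q$, respectively, on a finite set. With public randomness and $O(1+\mathrm{KL}(P\|Q))$ bits in expectation, the first obtains a sample from $P$, and the second obtains the same sample with probability at least $0.99$.

Represent each example by its vector of losses, rounded to multiples of $\epsilon/64$. This makes the space finite and does not increase relative entropy. Apply the sampling theorem to the $n_0$-fold products of the images of $P_1$ and $P_2$, where $n_0=\lceil CM/\epsilon^2\rceil$.

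If $d_{12}\le\delta$, Proposition 2 bounds the expected cost by $C(1+M\kappa)$. The protocol is stopped with the answer *far* if it exceeds twenty times this bound. When $d_{12}\le\delta$, this happens with probability at most $0.05$.

Otherwise, device 2 computes the discrepancy between the received sample and $\hat{\mathcal D}_2$. Except with probability $0.04$, the transmission is correct and the following three errors are bounded:

- the error of $P_1$ relative to $\mathcal D_1$, by $\epsilon/4$;
- the error of $\hat{\mathcal D}_2$ relative to $\mathcal D_2$, by $\epsilon/16$;
- the error from rounding and sampling $P_1$, by $\epsilon/32$.

The computed value is then within $11\epsilon/32$ of $d_{12}$. It is at most $19\epsilon/32$ if $d_{12}\le\epsilon/4$, and at least $21\epsilon/32$ if $d_{12}\ge\epsilon$. One more bit reports whether it exceeds $5\epsilon/8$. ∎

## Appendix D. Proof of Theorem 2

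**Step 1: A Gaussian family.** Set

$$
s:=\lfloor M/2\rfloor,\qquad m:=\left\lfloor\frac b{113\epsilon^2}\right\rfloor\ge\frac b{226\epsilon^2},\qquad a:=\frac{15\epsilon}{\sqrt s}.
$$

For $\theta\in[-a,a]^{sm}$, let $\mathcal D_\theta$ be the law of $(x,y)$, where $y$ is a uniform sign and $x\sim\mathcal N(y\theta,\mathrm{Id})$. Take $\rho$ to be this law at $\theta=0$. Then $\mathrm{KL}(\mathcal D_\theta\|\rho)=\|\theta\|_2^2/2\le b$.

Let $w\in\{0,\pm1\}^{sm}$ have $s$ nonzero entries. The classifier $\operatorname{sign}\langle w,x\rangle$ has loss $\Phi(-\langle\theta,w\rangle/\sqrt s)$, where $\Phi$ is the standard normal distribution function. The argument lies in $[-1,1]$, so

$$
0.24\,\frac{|\langle\theta-\theta',w\rangle|}{\sqrt s}\le|(\mathcal D_\theta-\mathcal D_{\theta'})l_w|\le0.4\,\frac{|\langle\theta-\theta',w\rangle|}{\sqrt s}.\tag{9}
$$

Divide the coordinates into $m$ blocks of size $s$. Let $W$ consist of all sign vectors supported on one block. Then $|W|=m2^s\le2^M$.

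**Step 2: A direct-sum lemma.** The following is a version of the argument of [17], [18].

**Lemma 1.** *Let $U$ and $V$ be conditionally independent given $Z$. Suppose that every square-integrable $\psi$ satisfies*

$$
\mathbb E\operatorname{Var}(\psi(Z)\mid U,V)\ge\gamma\operatorname{Var}\psi(Z).\tag{10}
$$

*Under $H_0$, the devices receive $(U_i)_{i\le m}$ and $(V_i)_{i\le m}$ from independent copies of $(Z,U,V)$. The hypothesis $H_i$ is the same, except that $V_i$ is generated from an independent copy of $Z_i$. If the transcript laws of a $B$-bit protocol under $H_0$ and $H_i$ have total variation at least $1/4$ for every $i$, then $B\ge\gamma m/64$.*

*Proof.* Under $H_0$, the pairs $(U_i,V_i)$ are independent given $Z_1,\dots,Z_m$. The transcript $\Pi$, which includes the public randomness, carries at most $B$ nats about them. Hence some $i$ satisfies

$$
\mathcal I:=I(U_i,V_i;\Pi\mid Z_1,\dots,Z_m)\le B/m.
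$$

Append the variables $Z_j$ for $j\ne i$ to the transcript, and drop the index $i$. Let $\pi_{z,z'}$ be the density of this extended transcript when $U$ is generated from $z$ and $V$ from $z'$. The devices can sample the other blocks privately. The rectangle property of protocols therefore gives $\pi_{z,z'}=F_zG_{z'}$ for nonnegative functions $F_z,G_{z'}$ of the transcript.

Put $\psi(z):=\sqrt{\pi_{z,z}}$, and let $\pi^{U,V}$ be the transcript density given $(U,V)$. Inequality (10) extends to $L^2$-valued functions by integration. With $Z'$ an independent copy of $Z$, (7) and (10) give

$$
\mathcal I\ge\mathbb E\big\|\sqrt{\pi^{U,V}}-\psi(Z)\big\|_2^2\ge\mathbb E\operatorname{Var}(\psi(Z)\mid U,V)\ge\frac\gamma2\,\mathbb E\|\psi(Z)-\psi(Z')\|_2^2.
$$

Integrating the inequality $\sqrt{F_zF_{z'}}(G_z+G_{z'})\ge2\sqrt{F_zF_{z'}G_zG_{z'}}$ gives

$$
\|\sqrt{\pi_{z',z}}-\psi(z)\|_2^2+\|\sqrt{\pi_{z,z'}}-\psi(z')\|_2^2\le2\|\psi(z)-\psi(z')\|_2^2.
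$$

Consequently,

$$
\tfrac14\le\mathbb E\,\mathrm{TV}(\pi_{Z,Z'},\pi_{Z',Z'})\le2\sqrt{\mathcal I/\gamma}.\qquad∎
$$

The lemma is applied twice, with $Z$ uniform on the torus $(\mathbb R/\mathbb Z)^s$. Define $\tau(z):=a(4|z|-1)$ for $z\in[-1/2,1/2]$, applied coordinatewise. This map is $4a$-Lipschitz on the circle and sends the uniform law to the uniform law on $[-a,a]$.

In both applications, under $H_i$, the two parameter vectors are independent and uniform on block $i$. Their $\ell_1$ distance on that block has mean $2as/3$ and variance $2a^2s/9$. By Chebyshev's inequality it is at least $as/3$, except with probability $2/s\le1/25$. In that case (9) gives $d_{12}\ge1.2\epsilon$.

Provided that $d_{12}\le\delta$ under $H_0$, a screening protocol thus separates $H_0$ from $H_i$ in total variation by at least $\frac{24}{25}\cdot\frac23-\frac13>\frac14$.

One further fact is needed. For $0<t\le1$, every nontrivial Fourier coefficient of the uniform law on $[-t/2,t/2]\subset\mathbb R/\mathbb Z$ has modulus at most

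$$
1-t^2/2.\tag{11}
$$

Indeed, $|\sin x/x|$ is at most $1-x^2/\pi^2$ on $[0,\pi]$ and at most $1/\pi$ beyond $\pi$.

**Step 3: The sampling term.** Assume $n<\infty$. Given $Z$, let $U$ and $V$ each consist of $n$ independent draws from $\mathcal N(\tau(Z),\mathrm{Id})$. A device concatenates its $m$ blocks and multiplies each resulting vector by a private uniform label. This produces $n$ examples from the family of Step 1. Under $H_0$, $d_{12}=0$.

Consider one coordinate. A sufficient statistic for $(U,V)$ is the overall mean $Y\sim\mathcal N(\tau(Z),v^2)$, where $v^2=1/(2n)$. Then

$$
\mathbb E\operatorname{Var}(\psi(Z)\mid Y)=\frac12\iint K(z,z')\,(\psi(z)-\psi(z'))^2\,dz\,dz',
$$

where $K(z,z'):=\int p(y|z)p(y|z')/p(y)\,dy$.

Set $t:=v/(2a)$, so that $t^2=s/(1800n\epsilon^2)\le1$. If $z$ and $z'$ are within $t/2$ on the circle, then $|\tau(z)-\tau(z')|\le v$. Since $p(y)\le1/(2a)$, such points satisfy

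$$
K(z,z')\ge\frac{2a\,e^{-1/4}}{2\sqrt\pi\,v}\ge\frac1{5t}.
$$

Parseval's identity and (11) now give (10) with $\gamma=t^2/10$ for one coordinate.

Equivalently, the operator $\psi\mapsto\mathbb E[\psi(Z)\mid Y]$ has squared norm at most $1-\gamma$ on functions of mean zero. This property is preserved by tensor products, so (10) holds for the whole block. Lemma 1 yields

$$
B\ge c\,\frac b{\epsilon^2}\cdot\frac M{n\epsilon^2}.\tag{12}
$$

**Step 4: The tolerance term.** Assume $\delta>0$. Set

$$
\eta:=\frac\delta{24\epsilon},\qquad r:=\lceil\eta s\rceil,\qquad t:=\frac{\eta s}r\in\left[\tfrac12\min\{1,\eta s\},\,1\right].
$$

Generate $\xi$ by choosing a uniform set of $r$ of the $s$ coordinates and giving them independent uniform values in $[-t/2,t/2]$. The other coordinates are zero. Let $\xi'$ be an independent copy, and put $U:=Z+\xi$ and $V:=Z+\xi'$.

The devices use $\tau(U_i)$ and $\tau(V_i)$ as their parameters on block $i$, and draw examples privately. Under $H_0$, the $\ell_1$ distance on every block is at most $4art=4a\eta s$. By (9), $d_{12}\le24\eta\epsilon=\delta$.

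Each coordinate is chosen with probability $r/s$. By (11), every nontrivial Fourier coefficient of $\xi$ has modulus at most $1-rt^2/(2s)=1-\eta t/2$. With $\tilde Z:=Z+\xi+\xi'$, Parseval's identity gives

$$
\mathbb E(\psi(Z)-\psi(\tilde Z))^2\ge\eta t\operatorname{Var}\psi(Z).
$$

Since $\xi$ is symmetric, $(\tilde Z,U,V)$ has the same law as $(Z,U,V)$. The left side is therefore at most $4\,\mathbb E\operatorname{Var}(\psi(Z)\mid U,V)$. Hence (10) holds with $\gamma=\eta t/4$, and Lemma 1 yields

$$
B\ge c\,\frac b{\epsilon^2}\min\left\{\frac\delta\epsilon,\frac{M\delta^2}{\epsilon^2}\right\}.\tag{13}
$$

Averaging (12) and (13) gives $B\ge c\kappa$. ∎

## Appendix E. Proof of Theorem 3

Use $s$, $m$, $a$ and the Gaussian family from Step 1 of Appendix D. For large $C_1$, the hypothesis implies $m\ge2$. It may also be assumed that $s\ge m$, since otherwise the claimed bound is negative.

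**The class.** Divide the $sm$ coordinates into $s$ groups of size $m$. Call a set a *transversal* if it contains one coordinate from each group. Let $A:=2^{\lfloor s/m\rfloor}$, and draw independent uniform transversals $T_1,\dots,T_A$ and $Q_1,\dots,Q_A$. With positive probability, both of the following hold:

$$
|T_i\cap Q_j|\le6s/m\quad\text{for all }i,j,\tag{14}
$$

$$
\left|\frac1A\sum_{i=1}^A\left[(-1)^{|S\cap T_i|}-(-1)^{|S\cap Q_i|}\right]\right|\le\lambda:=4\sqrt{\frac{sm}A}\quad\text{for all }S\subseteq[sm].\tag{15}
$$

Indeed, each intersection in (14) is binomial with mean $s/m$. By the Chernoff bound, (14) fails with probability at most $A^22^{-6s/m}\le1/16$. By Hoeffding's inequality, (15) fails with probability at most $2^{sm+1}e^{-2sm}\le1/2$.

Fix such transversals. Let $W$ consist of all sign vectors supported on some $Q_j$. Then $|W|\le A2^s\le2^M$.

**The inputs.** Device 1 has parameter $au$, where $u$ is uniform on $\{\pm1\}^{sm}$. Device 2 has parameter $au'$. Under $H_0$, the vector $u'$ is obtained from $u$ by flipping the signs on $T_i$, for a uniform index $i$. Under $H_1$, the signs are flipped on $Q_i$ instead.

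Under $H_0$, (9) and (14) give

$$
d_{12}\le0.4\cdot\frac{2a}{\sqrt s}\cdot\frac{6s}m=\frac{72\epsilon}m\le\frac\delta2
$$

for large $C_1$. Under $H_1$, take $w$ equal to $u$ on $Q_i$. Then (9) gives $d_{12}\ge0.24\cdot2a\sqrt s\ge7\epsilon$.

**The communication bound.** A screening protocol separates $H_0$ from $H_1$ with advantage at least $1/3$. Fix all its randomness, including that used to draw examples, so that this advantage is kept. A $B$-bit protocol then partitions the pairs $(u,u')$ into at most $2^B$ rectangles $X\times X'$.

Let $\upsilon$ be the uniform measure on the cube. Fourier expansion, (15) and the Cauchy–Schwarz inequality give

$$
\big|\Pr\nolimits_{H_0}[X\times X']-\Pr\nolimits_{H_1}[X\times X']\big|\le\lambda\sqrt{\upsilon(X)\upsilon(X')}.
$$

The products $\upsilon(X)\upsilon(X')$ sum to one over the rectangles. Hence $1/3\le\lambda2^{B/2}$, and

$$
B\ge\frac sm-\log_2(288sm)\ge\frac{M\epsilon^2}b-\log_2\frac{2Mb}{\epsilon^2}.
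$$

**A finite example space.** Let $\ell_u:=d\mathcal D_{au}/d\rho$, so that $\rho\,\ell_u^2=e^{\|au\|_2^2}\le e^{2b}$. Put

$$
\eta:=\delta/32,\qquad K:=e^{2b}/\eta,\qquad\ell'_u:=\min\{\ell_u,K\}.
$$

Then $\rho(\ell_u-\ell'_u)\le\rho\,\ell_u^2/K\le\eta$.

Draw $\lceil K^2(sm+M+3)/\eta^2\rceil$ points from $\rho$. By Hoeffding's inequality and a union bound, some outcome has the following property: for all $u$ and $w$, the averages of $\ell'_u$ and $\ell'_ul_w$ over the points are within $\eta$ of their $\rho$-means.

Replace $\mathcal D_{au}$ by the distribution on these points with weights proportional to $\ell'_u$. Every loss changes by at most $4\eta/(1-2\eta)\le\delta/4$. So $d_{12}\le\delta$ under $H_0$ and $d_{12}\ge\epsilon$ under $H_1$, and the communication bound is unchanged. Since $\delta\ge\epsilon^3/b$, a point can be named with $C(b+\ln(M/\epsilon))$ bits. ∎

## Appendix F. Proof of Theorem 4

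Each device splits its data into $R$ disjoint batches of size $n':=\lfloor n/R\rfloor\ge n/(2R)$. It runs Algorithm 1 on every batch at every level $\epsilon\in\{2^{-1},\dots,2^{-I}\}$. The functionals are shared across devices and are independent across batches and levels.

Each bit is sent by antipodal signalling in $T:=\lceil4/\ln(1+\mathrm{SNR})\rceil$ slots. With maximum ratio combining, its error probability is at most

$$
\mathbb E\exp\Big(-\mathrm{SNR}\sum_{i=1}^T|h_i|^2\Big)=(1+\mathrm{SNR})^{-T}\le e^{-4}<0.02.
$$

Call a level *usable* if $bM/(n'\epsilon^4)\le c_0/2$. Such a level satisfies $n'\ge800M/\epsilon^2$. The BS accepts a pair at a usable level if at least $3R/4$ of their decoded bits agree. It sets $\bar d_{kj}$ to the smallest accepted level, or to $1$ if there is none.

Fix a pair and a usable level $\epsilon$. The $R$ agreement indicators are independent. By (8) and the channel bound,

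- their means are at most $0.59$ if $d_{kj}\ge\epsilon$;
- their means are at least $0.91$ if $d_{kj}\le c_0\epsilon^3/(2b)$.

In either case, the decision is wrong with probability at most $e^{-2R(0.16)^2}\le\zeta/(IN^2)$. With probability at least $1-\zeta$, all these decisions are correct. On this event, $d_{kj}\le\bar d_{kj}$ for every pair.

Finally, let

$$
\epsilon^*:=\max\left\{\left(\frac{2b\,d_{kj}}{c_0}\right)^{1/3},\left(\frac{2bM}{c_0n'}\right)^{1/4}\right\}.
$$

Every level at least $\epsilon^*$ is usable and accepted. If $\epsilon^*\le1/2$, it follows that $\bar d_{kj}\le\max\{2\epsilon^*,2^{-I}\}$. Otherwise $\bar d_{kj}\le1\le2\epsilon^*$. This proves (5). ∎
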